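\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Centroid inference to all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a distribution on $N$ states is known only through $m$ linear constraints, the estimate of least expected squared error is the centroid of the consistent set. Landy proposed to reach this point through successive saddle point approximations. I prove that, once its graphs with bridges are summed, the saddle point series for the centroid and the volume is valid to every order. The remainder involves $N$ and $m$ only through the leverages of the individual states. Consequently, the centroid and the volume can be computed to any inverse polynomial accuracy in deterministic polynomial time whenever the leverages at the centroid are at most $N^{-\delta}$. This permits $N^{1-\delta}$ dense constraints, and quasi-polynomial time permits $N/\mathrm{polylog}\,N$ of them. Earlier general formulas were known to be asymptotically exact only up to about $\sqrt N$ constraints.
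\end{abstract}

\maketitle

Experiments on large systems often determine many averages of a distribution but few of its individual probabilities. A recording from a population of neurons, for instance, can fix the low order correlations while leaving most firing patterns unobserved \cite{Sch}. If all distributions that reproduce the data are regarded as equally likely, the estimate of least expected squared error is their centroid, as Landy emphasized \cite{Lan}. Computing a centroid exactly is \#P-hard \cite{Rad}, and the efficient general approximations use random walks \cite{DFK}. Landy instead wrote the volume of the consistent set as a contour integral and extracted two saddle point estimates of the centroid. He suggested that the procedure can be continued when the number $m$ of constraints is small compared with the number $N$ of states, but gave no error bound. Here, I prove a bound at every order, with constants independent of $m$ and $N$. The resulting estimates are defined by equations (\ref{series}) and (\ref{estimate}), below.

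The leading estimate is the analytic center of the consistent set, which had appeared earlier as a limiting form of centroid inference \cite{Par}. Barvinok and Hartigan proved the associated Gaussian formula for the volume, under conditions that typically require $m=O(\sqrt N)$ \cite{BH1}. The same threshold appears in recent work on high dimensional saddle points \cite{Kat}. One further term has been justified for two-way tables \cite{CM,BH2}. For arbitrary constraints, Barvinok and Rudelson showed that the Gaussian formula is correct within a factor $e^{O(m)}$ \cite{BR}. Expansions to all orders beyond $\sqrt N$ are now available for real Laplace integrals \cite{KK}, but the contour integral that arises here oscillates. Efficient deterministic algorithms give exponential approximation factors for general polytopes \cite{Tan}, and give small relative error for certain bodies with sparse or otherwise special structure \cite{GS,Bar}. No such structure is assumed below. The proof never estimates the oscillating integral in high dimension. Instead, it applies a maximum principle to the error, taken over all constraint systems at once.

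The setting is as follows. Vectors $f_1,\dots,f_N$ span $\mathbb R^m$, with $m<N$, and the solution set is
\[
\mathcal S=\Big\{\mathbf y\ge 0:\ \sum_j y_jf_j=b\Big\}.
\]
One of the $m$ equations is the normalization $\sum_j y_j=1$, and I assume that $\mathcal S$ contains a strictly positive point. The centroid is $\mathbf p^c=\langle\mathbf y\rangle_{\mathcal S}$, and the partition sum is
\[
\mathcal Z=\int_{\mathbf y\ge0}\delta\Big(\sum_jy_jf_j-b\Big)d\mathbf y=\frac{\operatorname{vol}\mathcal S}{\sqrt{\det\sum_jf_jf_j^T}} .
\]
For a vector $\mathbf s$ of positive scales, define
\[
\mathcal M=\sum_js_j^2f_jf_j^T,\qquad \Pi_{jk}=s_js_k\,f_j^T\mathcal M^{-1}f_k,\qquad h_j=\Pi_{jj}.
\]
The matrix $\Pi$ is an orthogonal projection of rank $m$, and $h_j$ is the leverage of state $j$. I write $h_*=\max_jh_j$ and $H_k=\sum_jh_j^k$. When the leverages are comparable, $h_*$ is of order $m/N$.

A \emph{diagram} $G=(V,E)$ is a finite connected graph with at least one edge and no bridge. Loops and multiple edges are allowed. Its order is $\ell=|E|-|V|+1$, and its value is
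\[
G(\Pi)=\sum_{j:V\to\{1,\dots,N\}}\ \prod_{vw\in E}\Pi_{j_vj_w}.
\]
The terms of the series are
\begin{equation}\label{series}
\phi_1=-\tfrac12\log\det(2\pi\mathcal M),\qquad
\phi_\ell=\sum_G\frac{(-1)^{|E|}\prod_v(d_v-1)!}{|\operatorname{Aut}G|}\,G(\Pi)\quad(\ell\ge2).
\end{equation}
The sum runs over the isomorphism classes of diagrams of order $\ell$ in which every degree $d_v$ is at least three, and automorphisms act on half-edges. For example, $\phi_2=\frac34\sum_jh_j^2-\frac13\sum_{jk}\Pi_{jk}^3$. These are the terms of the effective action familiar from field theory \cite{Jac,Eti}.

Put $\Phi_L=\phi_1+\dots+\phi_L$, with $\Phi_0=0$, and put $g_j=D_j\Phi_L$, where $D_j=s_j\,\partial/\partial s_j$. The centroid estimate of order $L$ is obtained by solving
\begin{equation}\label{estimate}
s_j=\frac1{\lambda\cdot f_j}>0,\qquad p_j=s_j\big[1+g_j(\mathbf s)\big],\qquad \sum_jp_jf_j=b
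\end{equation}
for $\lambda\in\mathbb R^m$. At $L=0$, this is Landy's first estimate. At $L=1$, the bracket is $1-h_j$, a weighting like that of Vaidya's volumetric center \cite{Vai}.

The series approximates a simple quantity. Let $X_1,\dots,X_N$ be independent exponential variables of mean one, let $\rho$ be the density of $\sum_jX_js_jf_j$, and set
\[
\Phi(\mathbf s)=\log\sup_x\rho(x).
\]
Fix a sufficiently large absolute constant $a$, and write
\[
\epsilon=(L+2)^{-a},\qquad \mathcal R_k=\sum_j(h_j/\epsilon)^k,\qquad \psi(x)=\min(x^2,|x|).
\]

\begin{theorem}\label{T1}
For every $L\ge1$, every spanning set $f_1,\dots,f_N$ and every positive $\mathbf s$,
\[
|\Phi-\Phi_L|\le\mathcal R_{L+1}.
\]
\end{theorem}

\begin{theorem}\label{T2}
Let $L\ge0$, and let $(\lambda,\mathbf s,\mathbf p)$ solve (\ref{estimate}) with $h_*(\mathbf s)\le\epsilon$. Then
\begin{equation}\label{centroid}
\sum_j\psi\big(p^c_j/p_j-1\big)\le\mathcal R_{2L+2},
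\end{equation}
and, if $L\ge1$,
\begin{equation}\label{volume}
\Big|\log\mathcal Z-\lambda\cdot b-\sum_j\log s_j-\Phi_L(\mathbf s)\Big|\le\mathcal R_{L+1}.
\end{equation}
If $\mathcal R_{2L+2}\le1$, the covariance matrix of $(y_j/s_j)_j$ over $\mathcal S$ lies between $(1\pm\gamma)(I-\Pi)$, where $\gamma=h_*/\epsilon+\mathcal R_{2L+2}^{1/4}$.
\end{theorem}

\begin{theorem}\label{T3}
There is an absolute constant $C$ and a deterministic algorithm with the following property. The input consists of rational constraints, a tolerance $0<\eta\le1/10$, and a number $h\le[\log(N/\eta)]^{-C}$ such that $h_*(\mathbf p^c)\le h$. The algorithm returns $\mathcal Z$ and every component of $\mathbf p^c$ with relative error at most $\eta$. Its running time is $(N/\eta)^{O(\log N/\log(1/h))}$ times a polynomial in the input length.
\end{theorem}

For comparable leverages and fixed $L$, the error in (\ref{volume}) is $O(m^{L+1}/N^L)$. Finitely many terms therefore give the asymptotic volume whenever $m\le N^{1-\delta}$. Notice also that the bounds of Theorem \ref{T2} are evaluated at the computed solution, so that they certify it.

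In the proofs, $c$ and $C$ are positive absolute constants, and $\beta$ is a quantity of the form $(L+2)^C$. All three may change from line to line, and none depends on $a$. It suffices to prove the bounds with $\beta^kH_k$ in place of $\mathcal R_k$, and to choose $a$ last. I call the vectors $s_jf_j$ \emph{columns}. An invertible linear map of the columns shifts $\Phi$ and $\phi_1$ by the same constant and leaves $\Pi$ unchanged. Any spanning list of columns can therefore be normalized to a list $u_1,\dots,u_N$ with $\sum_ju_ju_j^T=I$, for which $h_j=|u_j|^2$.

The first task is to bound the diagrams. The idea of reading a bridgeless graph as a product of operators is due to Mingo and Speicher \cite{MS}. The version needed here also keeps track of the leverages.

\begin{lemma}\label{L1}
In a diagram, give each vertex $v$ a complex weight $\omega_v(j_v)$. Give each edge $e=vw$ the factor $u_{j_v}^TB_eu_{j_w}$, where $B_e$ is a complex matrix with $\|B_e\|\le1$. Then the sum over labelings in which a given vertex $o$ has label $i$ is bounded in modulus by
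\[
|\omega_o(i)|\,h_i^{d_o/2}\prod_{v\ne o}\max_j\Big(|\omega_v(j)|\,h_j^{d_v/2-1}\Big).
\]
\end{lemma}

\begin{proof}
Discard zero columns. Let $\xi$ be a tensor with $k\ge1$ indices. Applying Cauchy--Schwarz in $k-1$ of them, and $\sum_ju_ju_j^T=I$ in the last, gives $\sum_jh_j^{1-k}|\langle u_j^{\otimes k},\xi\rangle|^2\le|\xi|^2$. Now read the vertex tensor $\sum_j\omega_v(j)u_j^{\otimes d_v}$ as a linear map from some of its indices to the rest, with at least one on each side. The inequality shows that its norm is at most $\max_j|\omega_v(j)|h_j^{d_v/2-1}$.

Induct on $|E|$, the case of a single loop being immediate. Suppose that the diagram is a union of two smaller diagrams sharing only a vertex $v$, with $o$ in the first. Sum over the second at fixed $j_v$, and absorb the result into $\omega_v$. Two uses of the inductive hypothesis then give the claim.

Otherwise there is no loop and no cut vertex. Choose an edge $e=oo'$. The vertices can be ordered from $o$ to $o'$ so that each of the others has both an earlier and a later neighbor \cite{ET}. Direct each edge forward, except that $e$ is directed out of $o'$. Every vertex other than $o$ now has an input and an output. Starting from $u_i^{\otimes(d_o-1)}$, apply the vertex maps and edge matrices in order, and pair the final vector, which sits on $e$, with $u_i$. Multiplying norms gives the bound.
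\end{proof}

Call a vertex \emph{marked} if its label is held fixed. One mark gives a vector, and two marks, possibly on the same vertex, give a matrix. Since $\sum_v(d_v/2-1)=\ell-1$, Lemma \ref{L1} has three consequences for a diagram of order $\ell$ with weights bounded by one.

(a) With one mark, each entry is at most $h_*^\ell$ in modulus.

(b) With no mark, the value is at most $|V|H_\ell$ in modulus. To see this, number the labels so that $h_1\le\dots\le h_N$. Group the labelings by their largest label $i$ and by the first vertex that carries it. Each group is described by $0$--$1$ weights supported on $j\le i$, and so contributes at most $h_i^\ell$.

(c) With two marks, the matrix $T$ has operator norm at most $h_*^\ell$. Indeed, $\operatorname{tr}(TT^*)^n$ is a diagram of order at least $2n\ell$. Hence $\|T\|^{2n}\le Nh_*^{2n\ell}$, and we may let $n\to\infty$.

It is convenient to give column $j$ a multiplicity $\alpha_j$. This multiplies its term in $\mathcal M$, as well as each vertex labeled $j$, so that $\alpha_j=2$ describes a repeated column. Then
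\begin{equation}\label{rules}
D_k\Pi_{ij}=(\delta_{ik}+\delta_{jk})\Pi_{ij}-2\alpha_k\Pi_{ik}\Pi_{kj},\qquad
\partial\Pi_{ij}/\partial\alpha_k=-\Pi_{ik}\Pi_{kj}.
\end{equation}
Differentiation thus either marks a vertex, or subdivides an edge and marks the new vertex. It preserves the order and creates no bridge. The derivatives of $\phi_1$ are marked diagrams of order one. The diagrams in $\phi_\ell$ have $|V|\le2\ell-2$ and $|E|\le3\ell-3$, so their number and their coefficients are at most $(C\ell)^{C\ell}$. At unit multiplicities, and for all orders $\ell=O(L+1)$, we obtain
\begin{equation}\label{bounds}
|\phi_\ell|\le\beta^\ell H_\ell\ \ (\ell\ge2),\qquad |D_j\phi_\ell|\le(\beta h_*)^\ell,\qquad \big\|(D_jD_k\phi_\ell)_{jk}\big\|\le(\beta h_*)^\ell .
\end{equation}
The last two bounds persist when the $u_j$ are multiplied by complex numbers within $1/10$ of one. In the same region, if a single multiplicity is complex, with $|\alpha_i|\le r$ and $1\le r\le1/(10h_*)$, then
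\begin{equation}\label{alpha}
|\partial\phi_\ell/\partial\alpha_i|\le(\beta r^2h_*)^\ell .
\end{equation}
The reason is that $\|\mathcal M-I\|\le1/2$ there, so Lemma \ref{L1} applies with $B_e=\mathcal M^{-1}/2$. In particular, deleting one column from a list with $h_*\le1/\beta$ changes $\Phi_L$ by at most $\beta h_*$.

I next collect some exact properties of $\Phi$, for a normalized list. The density $\rho$ is log-concave, with identity covariance. For fixed $m$, it follows that $\Phi-\phi_1$ is bounded uniformly in $N$ \cite{LV}. If $h_*<1$, the characteristic function of $\rho$ is integrable \cite[Sec.~4]{BR}, so $\rho$ is continuous. Log-concave densities that converge weakly to a continuous density converge uniformly \cite{CS}. Hence $\rho$ and $\Phi$ depend continuously on the list when $h_*<1$. By the same fact and Lindeberg's theorem,
\begin{equation}\label{clt}
\Phi-\phi_1\to0\quad\text{as $h_*\to0$ with $m$ fixed.}
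\end{equation}
Convolution cannot raise the maximum of a density, so adding a column cannot increase $\Phi$. Neither can lengthening a column, because an exponential variable is the sum of any shorter one and an independent remainder.

Write $\Phi[t]$ for the value of $\Phi$ at the list $u_j/(1+t_j)$, and use the same notation for other functions of the list. For $t_j=\lambda\cdot u_j>-1$, exponential tilting gives
\begin{equation}\label{dual}
\sup_{x'}\big[\lambda\cdot(x-x')+\log\rho(x')\big]=\lambda\cdot x-\sum_j\log(1+t_j)+\Phi[t].
\end{equation}
The left side is a convex function of $\lambda$ on all of $\mathbb R^m$. It is infinite if some $t_j<-1$, since $\rho(x+ru_j)\ge e^{-r}\rho(x)$ for $r\ge0$. When $x$ is interior to the support, log-concavity implies that its minimum is attained and equals $\log\rho(x)$.

Now let a superscript $+$ indicate that column $i$ has been repeated, and let $\mu_i(x)$ be the conditional mean of $X_i$ given $\sum_jX_ju_j=x$. A sum of two unit exponentials has density $ye^{-y}$. This gives the classical contiguity relation
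\begin{equation}\label{contiguity}
\rho^+(x)=\mu_i(x)\rho(x)=\rho(x)+D_i\rho(x),
\end{equation}
on which the maximum principle rests.

Suppose that $h_*<1$, that $F$ is a smooth function of the scales, and that $\Phi-F$ has a local extremum. I claim that $\rho$ then has a mode $x$ at which
\begin{equation}\label{match}
\mu_j(x)=1+D_jF\le1\quad\text{for all }j,\qquad x=\sum_j\mu_j(x)u_j .
\end{equation}
The modes form a compact convex set, on which $\rho$ is constant. For $|\vartheta|<1$, the function $\rho(x)\langle e^{\vartheta X_j}\mid x\rangle$ is log-concave, so $\log\langle e^{\vartheta X_j}\mid x\rangle$ is concave on this set. Dividing by $\vartheta$ and letting $\vartheta\to0$ from either side shows that $\mu_j$ is affine there. The vectors $(\mu_j(x)-1)_j$ therefore form a compact convex set. By (\ref{contiguity}) and Danskin's formula \cite{Dan}, its support function is the directional derivative of $\Phi$ with respect to $\log\mathbf s$. At a maximum or a minimum of $\Phi-F$, the set must consequently contain $(D_jF)_j$. Finally, $\mu_j\le1$ at a mode because $\rho^+\le\sup\rho$. This proves the claim.

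Two operations on lists will be used. The first splits a column of large leverage.

\begin{lemma}\label{L2}
Replace a column $u$ by $n$ copies of $Ru/\sqrt n$, and let $\Phi'$ be the new value. If $R=1$, then $|\Phi'-\Phi|\le\log\sqrt{12}$. If $R\ge C$, then $\Phi'\le\Phi+CR^{-2/3}$.
\end{lemma}

\begin{proof}
It suffices to compare maxima along each line parallel to $u$. On such a line, the other columns contribute a multiple of a log-concave density $\nu$, of standard deviation $\varsigma$, say. If they fail to span, $\nu$ is a point mass and $\varsigma=0$. We convolve $\nu$ with a log-concave density of standard deviation $1$ in the old list, and $R$ in the new. For a log-concave density on the line, the product of the maximum and the standard deviation lies in $[1/\sqrt{12},1]$. The upper bound is in \cite{LV}, and the lower bound holds for every density. This proves the first claim. It also gives the second when $\varsigma\le R/4$, because then $12(\varsigma^2+1)\le\varsigma^2+R^2$.

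Suppose that $\varsigma>R/4$. Let $l(y)$ be the length of the interval on which $\nu\ge e^{-y}\max\nu$, and put $y_0=R^{-2/3}$. Log-concavity gives $l(y)\le l(y_0)\max(1,y/y_0)$, so
\[
\varsigma\le\frac1{\max\nu}=\int_0^\infty e^{-y}l(y)\,dy\le\frac{2l(y_0)}{y_0}.
\]
Thus $l(y_0)\ge R^{1/3}/8$. By Chebyshev's inequality, the old maximum is at least $e^{-y_0}(1-CR^{-2/3})\max\nu$. The new one is at most $\max\nu$.
\end{proof}

The second operation repeats a column. The next lemma states that the truncated series nearly obeys the relation obtained by combining (\ref{dual}) and (\ref{contiguity}).

\begin{lemma}\label{L3}
Let $L\ge1$ and $h_*\le1/\beta$, and fix $i$. For real $|\lambda|\le1$ and $t_j=\lambda\cdot u_j$, put
\[
\Gamma(\lambda)=\sum_j\big[(1+g_j)t_j-\log(1+t_j)\big]-\log(1+t_i)+\Phi_L^+[t]-\Phi_L[0].
\]
There is a point $\lambda_0$, with $|\lambda_0|\le\beta h_*^{1/3}$, such that
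\[
\Gamma(\lambda)\ge\Gamma(\lambda_0)+\tfrac14|\lambda-\lambda_0|^2,\qquad
\big|\Gamma(\lambda_0)-\log(1+g_i)\big|\le h_*^{(L+1)/6}.
\]
\end{lemma}

\begin{proof}
Introduce a parameter $\hbar$, and set $\Phi^\hbar=\sum_{\ell\le L}\hbar^{\ell-1}\phi_\ell$ and $g^\hbar_j=D_j\Phi^\hbar[0]$. Let $\Phi^{\hbar,+}$ be the same sum with $\alpha_i=1+\hbar$. Define
\[
\Gamma^\hbar(\lambda)=\frac1\hbar\sum_j\big[t_j-\log(1+t_j)\big]-\log(1+t_i)
+\big(\Phi^\hbar[t]-\Phi^\hbar[0]+g^\hbar\cdot t\big)+\big(\Phi^{\hbar,+}[t]-\Phi^\hbar[t]\big),
\]
which equals $\Gamma$ at $\hbar=1$.

Take $\lambda$ and $\hbar$ complex, with $|\lambda|\le2$ and $|\hbar|\le r=h_*^{-1/6}$. Then $|t|\le2$ and $|t_j|\le2\sqrt{h_*}$. After multiplication by $\hbar$, the first term is $\frac12\lambda^T\lambda+O(\sqrt{h_*})$, and the second is $O(r\sqrt{h_*})$. The third is $O(\beta rh_*)$ by (\ref{bounds}), and the fourth is $O(\beta r^4h_*)$ by (\ref{alpha}). Thus
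\[
\big|\hbar\Gamma^\hbar(\lambda)-\tfrac12\lambda^T\lambda\big|\le\beta h_*^{1/3}.
\]
By Cauchy's estimates, the gradient and Hessian of this difference obey a bound of the same form on $|\lambda|\le1$. The contraction principle now gives a unique critical point $\lambda_0(\hbar)$ in that ball, holomorphic in $\hbar$, with $|\lambda_0|\le\beta h_*^{1/3}$. At $\hbar=1$ it is real, and the Hessian of $\Gamma$ is at least $I/2$. This proves the first inequality. Moreover, the function
\[
\hbar\big[\Gamma^\hbar(\lambda_0(\hbar))-\log(1+\hbar g_i^\hbar)\big]
\]
is holomorphic and bounded by one on $|\hbar|\le r$. By the Schwarz lemma, the second inequality will follow if this function is $O(\hbar^{L+1})$ as $\hbar\downarrow0$.

That is a statement about a fixed list, so the ordinary saddle point method applies. For parameters $(\alpha,\theta,x)$ near $(\mathbf 1,\mathbf 1,\sum_ju_j)$, let
\[
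A(\lambda)=\lambda\cdot x-\sum_j\alpha_j\log(\theta_j+\lambda\cdot u_j),\qquad
\mathcal I=\int_{\mathrm i\mathbb R^m}e^{A(\lambda)/\hbar}\,\frac{d\lambda}{(2\pi\mathrm i)^m}.
\]
As $\hbar\downarrow0$, $\log\mathcal I$ has an expansion in connected graphs. It is locally uniform in the parameters, and may be differentiated in them. Each connected graph is a tree of bridgeless pieces, and the sum over trees is the critical value of the effective action \cite{Jac,Eti}. Here, an edge contributes $\Pi_{jk}$ and a vertex of degree $d$ contributes $(-\mathrm i)^d(d-1)!\,\alpha_j$, which gives (\ref{series}). The expansion therefore reads
\[
\log\mathcal I=\frac m2\log\hbar+\operatorname*{crit}_\lambda\Big[\frac{A(\lambda)}\hbar+\sum_{\ell\le L}\hbar^{\ell-1}\phi_\ell\Big]+O(\hbar^L).
\]
The $\phi_\ell$ are evaluated at the columns $u_j/(\theta_j+\lambda\cdot u_j)$, with multiplicities $\alpha_j$, and the critical point is the one near zero.

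Take $\alpha=\theta=\mathbf 1$ and $x=\sum_j(1+\hbar g_j^\hbar)u_j$. The critical point is then $\lambda=0$, and $-\hbar\,\partial_{\theta_i}\log\mathcal I=1+\hbar g_i^\hbar+O(\hbar^{L+1})$. On the other hand, differentiation under the integral shows that $-\hbar\,\partial_{\theta_i}\mathcal I$ is exactly the integral with $\alpha_i=1+\hbar$. Expanding that integral as well gives $\Gamma^\hbar(\lambda_0(\hbar))=\log(1+\hbar g_i^\hbar)+O(\hbar^L)$, as required.
\end{proof}

These tools suffice to show that the error cannot exceed its proposed bound. If it did, a nearly worst list could be made worse by one of the two operations.

\begin{proof}[Proof of Theorem \ref{T1}]
Put $q=L+1$. In this proof I use the longer truncation $\Psi=\Phi_{6q-1}$, and $g$ and $\Gamma$ refer to it. The last error in Lemma \ref{L3} is then $h_*^q$.

Fix a sign $\sigma$. If $\sigma=+1$, take $\kappa=4$ and $R=1$. If $\sigma=-1$, take $\kappa=cq^{-4}$ with $c$ small, and an integer $R\le\beta$ for which the second error in Lemma \ref{L2} is at most $\kappa/8$. Next take $\tau=1/\beta$ sufficiently small, and define
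\[
W=\kappa\sum_j(h_j/\tau)^q,\qquad \Theta=\sigma(\Phi-\Psi)-W .
\]
Call a list admissible if $h_*\le2\tau$. I claim that $\Theta\le0$ on all admissible lists.

Fix $m$, and suppose instead that the supremum $\Theta^*$ over admissible lists of all lengths is positive. It is finite, because $\Phi-\phi_1$ is bounded and $|\Psi-\phi_1|\le\beta mh_*$. By (\ref{clt}), there is $h_0\in(0,\tau)$ such that $\Theta<\Theta^*/2$ whenever $h_*\le h_0$. Choose
\[
0<\zeta<\min\{\Theta^*/2,\ \kappa(h_0/\tau)^q/8\}.
\]
The normalized admissible lists of a given length form a compact set, on which $\Theta$ is continuous. We can therefore choose a list that maximizes $\Theta$ for its own length and has $\Theta\ge\Theta^*-\zeta$. No admissible list improves on it by more than $\zeta$. Let $i$ be a column of largest leverage, so that $h_i=h_*>h_0$.

Suppose first that $h_i\ge\tau$. Split column $i$ as in Lemma \ref{L2}, with $n=2R^4$. Since $\mathcal M$ does not decrease, the other leverages do not increase. Each copy has leverage at most $R^2h_i/n$, and $n(R^2/n)^q\le1/2$. The new list is thus admissible, and $W$ falls by at least $\kappa/2$. Adding the copies one at a time and then deleting the original changes $\Psi$ by at most $(n+1)\beta\tau\le\kappa/8$. By Lemma \ref{L2}, $\Theta$ rises by at least $3/2-\log\sqrt{12}$ if $\sigma=+1$, and by at least $\kappa/4$ if $\sigma=-1$. These gains are positive and independent of the list, so we may take $\zeta$ smaller than both. This is a contradiction.

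Hence $h_*<\tau$, and all small rescalings of the list are admissible. By (\ref{match}), there is a mode $x=\sum_j\mu_ju_j$ with $\mu_j=1+g_j+\sigma D_jW\le1$. Put $w=\kappa(h_*/\tau)^q$, and note that $h_*^q\le w/4$ and $\zeta<w/4$. By (\ref{rules}),
\[
Y\equiv\tfrac12D_iW=\frac{\kappa q}{\tau^q}\Big(h_i^q-\sum_jh_j^{q-1}\Pi_{ij}^2\Big).
\]
Since $\sum_j\Pi_{ij}^2=h_i=h_*$, we have $0\le Y\le qw$.

Repeat column $i$. This changes $h_j$ to $h_j-\Pi_{ij}^2/(1+h_i)$, and adds a column of leverage $h_i/(1+h_i)$. Using $\Pi_{ij}^2\le h_ih_j$, we find
\begin{equation}\label{Wplus}
W^+-W=\frac\kappa{\tau^q}\Big(h_i^q-q\sum_jh_j^{q-1}\Pi_{ij}^2\Big)+O(q^2wh_*).
\end{equation}
The main term equals $Y-(q-1)w$.

Now let $t_j=\lambda\cdot u_j$, with $|\lambda|\le1$. Rescaling by $1/(1+t_j)$ changes the leverages by factors $1+O(\sqrt{h_*})$. The rescaled list with the repeated column is therefore admissible, and (\ref{Wplus}) holds at $t$ as well. By (\ref{rules}), (a) and (c), the gradient in $t$ of the main term of (\ref{Wplus}) has norm $O(q^2w)$, and so does the Hessian of $W[t]$. Consequently,
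\begin{equation}\label{Delta}
\Delta(\lambda)\equiv W^+[t]-W[0]+\sum_jt_jD_jW=Y-(q-1)w+O\big(q^2w(|\lambda|+h_*)\big).
\end{equation}

Let $\mathcal G(\lambda)$ be the left side of (\ref{dual}) for the density $\rho^+$ at the point $x$, minus $\Phi$. It is convex, and its minimum is $\log\mu_i$, by (\ref{contiguity}). For $|\lambda|\le1$, the inequality $\Theta^+[t]\le\Theta+\zeta$ is exactly
\begin{equation}\label{compare}
\sigma\big[\mathcal G(\lambda)-\Gamma(\lambda)\big]\le\Delta(\lambda)+\zeta .
\end{equation}

If $\sigma=+1$, evaluate (\ref{compare}) at $\lambda_0$, where the error term in (\ref{Delta}) is at most $w/4$. Lemma \ref{L3} gives
\[
\log\mu_i-\log(1+g_i)\le h_*^q+Y-(q-1)w+w/4+\zeta<Y .
\]
But $\mu_i=1+g_i+2Y\le1$, so the left side is at least $2Y/\mu_i\ge Y$. This is a contradiction.

If $\sigma=-1$, then $w\le cq^{-4}$, so $\Delta$ is uniformly small. Lemma \ref{L3} and (\ref{compare}) show that $\mathcal G>0$ on the unit sphere, while $\mathcal G(0)=\Phi^+-\Phi\le0$. By convexity, $\mathcal G$ takes its minimum in the unit ball. With $K=Cq^2w$, we have
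\[
\tfrac14|\lambda-\lambda_0|^2-K(|\lambda|+h_*)\ge-K^2-K(|\lambda_0|+h_*)\ge-w/4 .
\]
It follows that
\[
\log\mu_i-\log(1+g_i)\ge-h_*^q-Y+(q-1)w-w/4-\zeta>-Y .
\]
But now $\mu_i=1+g_i-2Y$, so the left side is at most $-2Y/(1+g_i)\le-Y$. This contradiction proves the claim.

By (\ref{bounds}), $|\Psi-\Phi_L|\le\beta^qH_q$ on admissible lists. Combining the two signs, there is a threshold $\tau=1/\beta$ such that $|\Phi-\Phi_L|\le\beta^qH_q$ whenever $h_*\le\tau$.

Finally, take an arbitrary list, and split each column with $h_j>\tau$ into $n$ copies, with $R=1$. This preserves $\mathcal M$, does not increase $H_q$, and changes $\Phi$ by at most $\log\sqrt{12}$ per split column. In each diagram, a vertex of degree $d\ge3$ with a split label acquires the weight $n^{1-d/2}$, which vanishes as $n\to\infty$. By the grouping used in (b), the limiting change in $\Phi_L$ is at most $\sum_{h_j>\tau}\sum_{\ell\le L}(\beta h_j)^\ell$. Both changes are bounded by $\beta^qH_q$.
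\end{proof}

Theorem \ref{T1} holds at all scales $\mathbf s$, and the scales act as external fields on the $y_j$. Convexity converts this uniformity into information about the centroid.

\begin{proof}[Proof of Theorem \ref{T2}]
For later use, assume at first only that $h_*(\mathbf s)\le\epsilon$, and that $p_j=s_j(1+g_j)$ defines a point of $\mathcal S$. For $z\in\mathbb R^N$, put
\[
\Xi(z)=\log\int_{\mathbf y\ge0}\exp\Big[-\sum_j\frac{y_j+z_j(y_j-p_j)}{s_j}\Big]\,\delta\Big(\sum_jy_jf_j-b\Big)\prod_j\frac{dy_j}{s_j}.
\]
This function is convex, and it is invariant under translations in the range of $\Pi$. When all $z_j>-1$, equation (\ref{dual}) gives
\begin{equation}\label{XiOmega}
\Xi(z)=\min_{t\in\operatorname{range}\Pi}\Omega(z+t),\qquad
\Omega(z)=\sum_j\big[(1+g_j)z_j-\log(1+z_j)\big]+\Phi[z].
\end{equation}
Here $\Omega(z+t)$ is extended to a convex function of all $t$ by the left side of (\ref{dual}).

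Put $\Psi=\Phi_{2L+1}(\mathbf s)$, $r_j=D_j(\Phi_{2L+1}-\Phi_L)$, and $\mathcal E=\beta^{2L+2}H_{2L+2}$. By (\ref{bounds}), $|g_j|$ and $|r_j|$ are at most $\beta h_*$. Gluing two marked diagrams at their marks adds their orders, so (b) gives $|r|^2\le\mathcal E$. On the box $-1/2\le z_j\le1$, no leverage grows by more than a factor of $16$. There, Theorem \ref{T1} at order $2L+1$ and (\ref{bounds}) give
\begin{equation}\label{local}
\Big|\Omega(z)-\Psi-\sum_j\big[z_j-\log(1+z_j)\big]+r\cdot z\Big|\le\beta h_*|z|^2+\mathcal E .
\end{equation}

Let $t^*$ attain the minimum in (\ref{XiOmega}) at $z=0$. Put $t=t^*/2$, so that $t_j\ge-1/2$, and put $t'_j=\min(t_j,1)$. Since $\Phi[t]\ge\Phi[t']$ and $t_j-\log(1+t_j)\ge\psi(t_j)/4$, equation (\ref{local}) yields
\[
\Omega(t)\ge\Psi+\sum_j\big[\tfrac14\psi(t_j)+g_j(t_j-t'_j)-r_jt'_j-\beta h_*t_j'^2\big]-\mathcal E\ge\Psi-C\mathcal E .
\]
Convexity gives $2\Omega(t)-\Omega(0)\le\Xi(0)\le\Omega(0)$. Therefore
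\begin{equation}\label{Xi0}
|\Xi(0)-\Psi|\le C\mathcal E .
\end{equation}

Suppose next that $\mathcal E\le c$, $\Pi z=0$ and $|z|\le c$. By (\ref{local}), $\Omega(z+t)>\Omega(z)$ when $|t|$ equals a suitable small constant. The minimum in (\ref{XiOmega}) lies inside this sphere. Since $|z+t|^2=|z|^2+|t|^2$, we obtain
\begin{equation}\label{quadratic}
\Xi(z)-\Xi(0)=\tfrac12|z|^2+O\big(\beta h_*|z|^2+|z|^3+\sqrt{\mathcal E}\,|z|+\mathcal E\big).
\end{equation}

Now use the remaining hypothesis, $1/s_j=\lambda\cdot f_j$. It implies that $\sum_jy_j/s_j=\lambda\cdot b$ on $\mathcal S$, so that $\log\mathcal Z=\lambda\cdot b+\sum_j\log s_j+\Xi(0)$. Equations (\ref{Xi0}) and (\ref{bounds}) give (\ref{volume}). Put $\delta_j=(p_j^c-p_j)/s_j$. For $|z_j|\le1/2$, Jensen's inequality and (\ref{local}) give
\[
-z\cdot\delta\le\Xi(z)-\Xi(0)\le\Omega(z)-\Xi(0)\le C|z|^2+C\mathcal E .
\]
The choice $z_j=-c\,\operatorname{sign}(\delta_j)\min(|\delta_j|,1)$ shows that $\sum_j\psi(\delta_j)\le C\mathcal E$. As $p_j/s_j$ is close to one, (\ref{centroid}) follows.

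For the covariance, let $\xi=\sum_je_jy_j/s_j$. This is constant on $\mathcal S$ if $e$ is in the range of $\Pi$. Take instead a unit vector with $\Pi e=0$, let $\varsigma^2$ be the variance of $\xi$, and let $\xi'$ be an independent copy. With $\vartheta=\mathcal E^{1/4}$, equation (\ref{quadratic}) gives
\[
\log\big\langle\cosh\vartheta(\xi-\xi')\big\rangle=\Xi(\vartheta e)+\Xi(-\vartheta e)-2\Xi(0)=\vartheta^2\big[1+O(\beta h_*+\vartheta)\big].
\]
The left side is at least $\log(1+\vartheta^2\varsigma^2)$, so $\varsigma\le C$. Because $\xi-\xi'$ is log-concave, its $k$th absolute moment is at most $(Ck\varsigma)^k$ \cite{LV}. The left side is thus $\vartheta^2\varsigma^2+O(\vartheta^4)$, and $\varsigma^2=1+O(\beta h_*+\mathcal E^{1/4})$.
\end{proof}

It remains to solve (\ref{estimate}). An iteration may pass through points of large leverage, so I cut off the offending vertices.

\begin{proof}[Proof of Theorem \ref{T3}]
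For $w\in[1/2,3/2]^N$, the maximizer of $\sum_jw_j\log y_j$ over $\mathcal S$ has the form $y_j=w_js_j$, with $s_j=1/(\lambda\cdot f_j)$. This defines $\mathbf s(w)$, which can be computed to any precision in polynomial time \cite{NN}. The variation $z=d\log\mathbf s$ lies in the range of $\Pi$. Differentiating the constraints and pairing with $z$ gives $z\cdot dw+\sum_jw_jz_j^2=0$. Hence $|z|\le2|dw|$.

Let $\chi(x)=\min\{1,\max(2-x,0)\}$. Define $\tilde g_j$ by giving each vertex, in each marked diagram of $g_j$, the weight $\chi(h_k/\epsilon)$, where $k$ is its label. By Lemma \ref{L1}, $|\tilde g_j|\le\beta\epsilon$. Also $\tilde g=g$ wherever $h_*\le\epsilon$. I claim that
\[
\mathcal T(w)=\mathbf 1+\tilde g(\mathbf s(w))
\]
is a contraction of $[1/2,3/2]^N$ in the Euclidean norm.

Differentiating an edge of an order $\ell$ term produces a diagram with two marks, applied to $z$. All its vertices are restricted to labels with $h_k\le2\epsilon$, except possibly one marked vertex of degree two. In the trace used for (c), this exception yields $n$ vertices of degree four, and so loses $n$ powers of $2\epsilon$. The operator norm is therefore at most $(2\epsilon)^{\ell-1/2}$. The case $\ell=1$ shows that the vector $(dh_k)$, restricted to $h_k\le2\epsilon$, has length at most $C\sqrt\epsilon\,|z|$. The variation of the cutoffs thus has length at most $C|z|/\sqrt\epsilon$, and it is multiplied by matrices of norm at most $(2\epsilon)^\ell$. Altogether $|d\tilde g|\le\beta\sqrt\epsilon\,|z|\le|dw|/2$, which proves the claim.

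Choose $L=\lceil C_1\log(N/\eta)/\log(1/h)\rceil$, with $C_1$ a large constant. If the exponent in the hypothesis on $h$ is large enough, then $1/\epsilon\le h^{-1/3}$. Whenever $\mathbf s$ is within a fixed factor of $\mathbf p^c$ in every component, we then have $h_*(\mathbf s)/\epsilon\le h^{1/2}$. In particular, $\mathcal R_{2L+2}\le\mathcal R_{L+1}\le Nh^{(L+1)/2}\le c\eta^2$ there. By Theorem \ref{T2}, it is enough to show that the fixed point of $\mathcal T$ gives such an $\mathbf s$.

The map $s_j\mapsto p_j^c/[1+g_j(\mathbf s)]$ sends the box $\prod_j[p_j^c/2,2p_j^c]$ into itself. By Brouwer's theorem it has a fixed point $\mathbf s$, and (\ref{quadratic}) applies there with $\mathbf p=\mathbf p^c$. At $z=-\mathbf 1$, the integrand of $\Xi$ is constant on $\mathcal S$, so $\nabla\Xi=0$ by the definition of the centroid. Hence $z^0=-(I-\Pi)\mathbf 1$ minimizes $\Xi$. Convexity and (\ref{quadratic}) force $|z^0|\le C\sqrt{\mathcal E}$.

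Since $\mathbf 1+z^0$ lies in the range of $\Pi$, the scales $s_j^0=s_j/(1+z_j^0)$ have the form $1/(\lambda\cdot f_j)$. Thus $\mathbf s^0=\mathbf s(w^0)$, where $w_j^0=p_j^c/s_j^0=[1+g_j(\mathbf s)](1+z_j^0)$. By (\ref{bounds}), $|\mathcal T(w^0)-w^0|\le C\sqrt{\mathcal E}$. The fixed point of $\mathcal T$ is therefore within $C\sqrt{\mathcal E}$ of $w^0$. Its scales are within a fixed factor of $\mathbf p^c$, the cutoffs are inactive, and it solves (\ref{estimate}).

The algorithm starts from $w=\mathbf 1$, applies $\mathcal T$ a total of $O(\log(N/\eta))$ times, and evaluates the estimates in (\ref{centroid}) and (\ref{volume}). Because $\mathcal T$ is a contraction, inverse polynomial precision at each step suffices. A step requires one convex optimization and at most $\beta^L$ diagrams, each a sum of $N^{O(L)}$ terms. Since $\beta\le1/h\le N$, the total cost is $N^{O(L)}$ times a polynomial in the input length, as stated.
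\end{proof}

The formulas are especially simple when a transitive group of permutations of the states preserves $\mathcal S$. Constant scales then give $h_j=m/N$ and, by homogeneity, $g_j=-m/N$ for $L\ge1$. So (\ref{estimate}) is solved by $s_j=1/d$, where $d=N-m$. For $m/N\le\epsilon$, equation (\ref{volume}) becomes
\begin{equation}\label{symmetric}
\log\operatorname{vol}\mathcal S=d-d\log d-\frac m2\log2\pi+\sum_{\ell=2}^L\phi_\ell+O_L\Big(\frac{m^{L+1}}{N^L}\Big).
\end{equation}
For $n\times n$ tables with uniform margins, $\phi_2\to7/3$, while $d-d\log d=N-d\log N-2+o(1)$. This recovers the factor $e^{1/3}$ by which Canfield and McKay's volume differs from the Gaussian formula \cite{CM}.

The remainder in Theorem \ref{T1} has the right size. Divide the states into $m$ equal blocks, constrain the mass of each, and take constant scales. Then $\rho$ is a product of gamma densities, and comparison with Stirling's series gives
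\[
\phi_\ell=\frac{1-B_\ell}{\ell(\ell-1)}\,H_\ell\qquad(\ell\ge2),
\]
where the $B_\ell$ are the Bernoulli numbers. No term vanishes, so the power of the leverages cannot be improved at any order. The growth of the $B_\ell$ also shows that a constant of the form $L^{\Theta(L)}$ is unavoidable.

As a last example, consider $n$ binary neurons, so that $N=2^n$, and suppose that all joint marginals of up to $k$ neurons are given. Then $m=\sum_{j\le k}\binom nj$. At constant scales every leverage equals $m/N$, by symmetry. If the components of the centroid differ by a factor of at most $\Lambda$, it follows that $h_*(\mathbf p^c)\le\Lambda^2m/N$. For $k\le(1/2-\delta)n$, we have $m/N\le e^{-2\delta^2n}$. Theorem \ref{T3} then computes the centroid in time polynomial in the number of states, even when $\Lambda$ is as large as $e^{\delta^2n/2}$.

To summarize, the saddle point approach to centroid inference can be continued to any order, and its small parameter is the leverage of a state. Each estimate retains the form of the analytic center, with corrected weights, and comes with an error bound that can be evaluated without sampling. By the covariance statement in Theorem \ref{T2}, the output of Theorem \ref{T3} has expected squared error within a factor $1+O(\eta^2)$ of the least possible. Two limitations remain. I have made no attempt to obtain a practical value for the exponent $a$. Also, although Theorem \ref{T1} is unconditional, the statements about the centroid require every leverage to be small. They do not cover constraints so strong that the probability condenses onto a few states.

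\begin{thebibliography}{99}
\bibitem{Sch} E. Schneidman, M. J. Berry, R. Segev, and W. Bialek, Nature \textbf{440}, 1007 (2006).
\bibitem{Lan} J. Landy, \emph{Statistical mechanics of inference}, arXiv:1310.2598 (2013).
\bibitem{Rad} L. A. Rademacher, in \emph{Proceedings of the 23rd Symposium on Computational Geometry} (ACM, 2007), pp. 302--305.
\bibitem{DFK} M. Dyer, A. Frieze, and R. Kannan, J. ACM \textbf{38}, 1 (1991).
\bibitem{Par} J. B. Paris, \emph{The Uncertain Reasoner's Companion} (Cambridge University Press, 1994).
\bibitem{BH1} A. Barvinok and J. A. Hartigan, Adv. Appl. Math. \textbf{45}, 252 (2010).
\bibitem{Kat} Alexander Katsevich, \emph{Saddlepoint approximation and central limit theorem for densities in high dimensions}, arXiv:2510.21545 (2025).
\bibitem{CM} E. R. Canfield and B. D. McKay, \emph{The asymptotic volume of the Birkhoff polytope}, Online J. Anal. Comb. \textbf{4} (2009).
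\bibitem{BH2} A. Barvinok and J. A. Hartigan, Trans. Amer. Math. Soc. \textbf{364}, 4323 (2012).
\bibitem{BR} A. Barvinok and M. Rudelson, \emph{A quick estimate for the volume of a polyhedron}, arXiv:2112.06322 (2021).
\bibitem{KK} Alexander Katsevich and Anya Katsevich, \emph{High-dimensional Laplace asymptotics up to the concentration threshold}, arXiv:2602.23151 (2026).
\bibitem{Tan} K. Tandon, \emph{Deterministic volume bounds for explicit polytopes by Gaussian least squares}, arXiv:2612.17619 (2026).
\bibitem{GS} D. Gamarnik and D. Smedira, \emph{Computing the volume of a restricted independent set polytope deterministically}, arXiv:2312.03906 (2023).
\bibitem{Bar} A. Barvinok, \emph{Computing Gaussian and exponential integrals in $\mathbb R^n$}, arXiv:2606.23556 (2026).
\bibitem{Jac} R. Jackiw, Phys. Rev. D \textbf{9}, 1686 (1974).
\bibitem{Eti} P. Etingof, \emph{Mathematical ideas and notions of quantum field theory}, arXiv:2409.03117 (2024), Chaps. 2 and 3.
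\bibitem{Vai} P. M. Vaidya, Math. Program. \textbf{73}, 291 (1996).
\bibitem{MS} J. A. Mingo and R. Speicher, J. Funct. Anal. \textbf{262}, 2272 (2012).
\bibitem{ET} S. Even and R. E. Tarjan, \emph{Computing an $st$-numbering}, Theor. Comput. Sci. \textbf{2}, 339 (1976).
\bibitem{LV} L. Lov\'asz and S. Vempala, Random Struct. Algorithms \textbf{30}, 307 (2007).
\bibitem{CS} M. Cule and R. Samworth, Electron. J. Stat. \textbf{4}, 254 (2010), Proposition 2.
\bibitem{Dan} J. M. Danskin, SIAM J. Appl. Math. \textbf{14}, 641 (1966).
\bibitem{NN} Yu. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming} (SIAM, 1994).
\end{thebibliography}

\end{document}
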